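\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\avg}{avg}

\title{Swaps Can Compound the Noise-Correction Error\\ of Replica Exchange Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast replica exchange stochastic gradient Langevin dynamics lets gradient noise supply the temperature of its hot chain, so it relies on an estimate of the noise covariance. We study how much an error in this estimate can bias the stationary law. We work in the small-step limit, with smooth dissipative energies in a fixed dimension $p\ge2$. Let $\delta$ be the relative error in the effective temperature, and let $B=1+\beta/\tau$, where $\beta$ is the additive dissipativity constant and $\tau$ is the highest temperature. For $K$ replicas with bounded temperature ratios and swap intensity, we bound the total variation bias by $O(\delta B^{Kp/2})$, whatever the spectral gap. Our main result is an example showing that this exponent cannot be lowered in general. For fixed $K\ge2$, large $B$, and any geometric ladder with ratio $1+1/\log B\le r\le r_0(p,K)$, we construct an energy on which a sufficiently small error in the hottest chain biases the coldest chain by at least $\delta B^{Kp/2-O(r-1)}$, up to logarithmic factors. The other chains and all swaps are exact. Without swaps, no chain has bias above $O(\delta B^{p/2})$.
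\end{abstract}

\section{Introduction}
To sample from a Gibbs density $\pi_\tau\propto\exp(-U/\tau)$ with a non-convex energy $U$, replica exchange runs Langevin chains at several temperatures and lets neighboring chains trade their states. Trades are accepted by the Metropolis rule, so they preserve the product of the Gibbs laws. If the chains themselves are slightly inexact, one might expect exact trades only to pass the error around. We show that they can multiply it, by a new large factor for each replica.

\subsection{Background and Motivations}
Replica exchange Langevin diffusion was analyzed in \cite{chen}, combined with stochastic gradient Langevin dynamics (SGLD) in \cite{deng}, and given a cheaper gradient estimator for the hot chain in \cite{lin}. Li, Lin, Zhang and Zhou \cite{li} went further. Their algorithm, f-reSGLD, estimates the covariance of the gradient noise and counts that noise as part of the temperature. They assume that the estimate has small relative error. They raise the question of how much error the hot chain can tolerate, and they leave a tighter non-convex bound to future work. Their non-convex bound \cite[Theorem 4.1]{li} is proved with Gr\"onwall's inequality, which gives a constant that grows with the time horizon.

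For a fixed energy, the effect of a small perturbation is well understood. Birrell \cite{birrell} bounds the distance between invariant laws linearly in the difference of the diffusion coefficients. Ye, Wang, Lin and Kong \cite{ye} identify the leading bias of noise-corrected integrators for non-convex energies. Our concern is the size of the constant in such estimates. The stability bounds of \cite{fathi} for diffusions, and of \cite{cui} for Markov chains including parallel tempering, involve the rate of convergence to equilibrium. Under the usual assumptions \cite{raginsky}, this rate can be exponentially small in $1/\tau$.

Finite chains suggest a different answer. O'Cinneide \cite{ocinneide} showed that a relative error $\delta$ in the transition rates changes the stationary law by at most a constant times $\delta$ times the number of states; see \cite{thiede} for sharp refinements. A Langevin chain resolves about $\tau^{-p/2}$ cells of width $\sqrt\tau$, and $K$ replicas resolve about $\tau^{-Kp/2}$ joint cells. The second count looks wasteful. The target is a product, all replicas move in one landscape, and they interact only by comparing energies. We prove that this count is nevertheless nearly attained. We know of no earlier example in which swaps raise the order of the worst-case bias.

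\subsection{Main Contributions}
Fix $p\ge2$ and the number $K$ of replicas, and let $\delta$ and $B$ be as in the abstract. All results concern the small-step limit, for smooth dissipative energies.
\begin{enumerate}
\item For $K\ge2$ and a geometric ladder with ratio $r\in[1+1/\log B,r_0]$, we construct an energy that amplifies a small error in the hottest chain by $B^{Kp/2-O(r-1)}$, up to logarithms. The bias appears in the coldest chain. The energy depends on the temperatures.
\item For bounded temperature ratios and swap intensity, we prove that the amplification is always $O(B^{Kp/2})$. The two bounds agree up to logarithms when $r=1+1/\log B$.
\item For two-chain f-reSGLD with this ratio, the tolerable error in the effective temperature is therefore $B^{-p}$, up to logarithms. A chain run alone tolerates errors up to order $B^{-p/2}$.
\end{enumerate}
Section~\ref{sec:prelim} defines the dynamics and Section~\ref{sec:example} builds the example. Section~\ref{sec:results} states the results, and Section~\ref{sec:concl} describes what remains open. The two theorems are proved in the appendices.

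\section{Preliminaries}\label{sec:prelim}
\subsection{Noise-corrected SGLD}
Suppose that the gradient estimator at $\theta$ is Gaussian with mean $\nabla U(\theta)$ and covariance $ss^\top=\widehat s\,\widehat s^\top+\varphi\varphi^\top$, of which only $\widehat s\,\widehat s^\top$ is known. With step size $\eta$, the method of \cite{li} injects noise of covariance $2\tau\eta I-\eta^2\widehat s\,\widehat s^\top$. One step then has mean $-\eta\nabla U(\theta)$ and covariance
\[
2\tau\eta\,(I+E(\theta)),\qquad E=\frac{\eta}{2\tau}\varphi\varphi^\top .
\]
Thus $E$ is the relative error in the effective temperature. When gradient noise supplies a fixed share of the temperature, $E$ has the size of the relative error of the covariance estimate, however small $\eta$ is. We therefore hold $E$ fixed and let $\eta\to0$.

\subsection{Replica exchange with inexact temperatures}
Let $\tau_1\le\dots\le\tau_K=\tau$ and $\Pi=\pi_{\tau_1}\otimes\dots\otimes\pi_{\tau_K}$, with density $\rho$. For $z=(\theta_1,\dots,\theta_K)$, let $z^k$ be $z$ with $\theta_k$ and $\theta_{k+1}$ exchanged. The limiting process has generator
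\begin{equation}\label{eq:gen}
\begin{split}
\cL_E f(z)={}&\sum_{k=1}^K\Bigl[\tau_k(I+E_k(\theta_k)):\nabla_k^2f-\nabla U(\theta_k)\cdot\nabla_kf\Bigr]\\
&+a\sum_{k<K}\min\Bigl\{1,\frac{\rho(z^k)}{\rho(z)}\Bigr\}\bigl(f(z^k)-f(z)\bigr).
\end{split}
\end{equation}
Here $a\ge0$ is the swap intensity and $P:Q=\operatorname{trace}(PQ)$. The swaps use exact energies. Each $E_k$ is symmetric and locally Lipschitz, with operator norm at most $\delta\le1/2$.

The exact generator $\cL=\cL_0$ is reversible for $\Pi$, with Dirichlet form
\[
\cE(f,f')=\sum_k\tau_k\int\nabla_kf\cdot\nabla_kf'\,\rho
+\frac a2\sum_{k<K}\int\bigl(f(z^k)-f(z)\bigr)\bigl(f'(z^k)-f'(z)\bigr)\min\{\rho(z),\rho(z^k)\}\,dz .
\]

\section{A Cascade of Ratchets}\label{sec:example}
We describe the example in convenient units and rescale it in Appendix~\ref{app:lower}. Let $L$ be a large integer and $r>1$. With large constants $A,W,C_1$ depending only on $p$ and $K$, put
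\[
h=\log L,\quad \frac1{\tau_k}=hr^{K-k},\quad \Theta=L^{r-1},\quad \ell=h^2\Theta^{C_1},\quad t_l=A^{2l-1},\quad s_l=A^{2l}.
\]

\paragraph{Tracks.}
Take a cubic grid at the origin with spacing $\ell+14$ and $\lceil(3KL)^{1/p}\rceil$ points per side. Traverse it row by row, in serpentine order. From this path cut $K$ disjoint pieces, called \emph{tracks}, each with vertices $0,\dots,2L$. Let $\Gamma$ be their union. Call a vertex \emph{regular} if it is neither an endpoint nor a corner. All but $O(L^{1-1/p})$ vertices are regular.

On track $l$, vertex $0$ has height $0$, the other even vertices have height $1$, and the odd vertices have height $t_l$. The edge from $i-1$ to $i$ is \emph{door} $(l,i)$. Each track has an orientation $o_l=\pm1$, with $o_1=1$. If $o_l=1$, odd doors have height $s_l$ and even doors have height $2s_l$. If $o_l=-1$, these two heights are exchanged.

Fix a smooth nondecreasing $\chi$ that is $0$ on $(-\infty,0]$, positive on $(0,\infty)$, and $1$ on $[1,\infty)$. On a door of height $s$, at distance $y$ from the nearer vertex, whose height is $u_0$, define
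\[
u=u_0+\chi(y-5)+(s-u_0-1)\chi(y-6).
\]
So $u=s$ on the middle part of the door. This \emph{plateau} has length $\ell$.

\paragraph{Energy.}
Let $\zeta_j(x)=1-\prod_S\chi(\dist(x,S)-j)$, where $S$ runs over the edges of $\Gamma$. This cutoff is $1$ within distance $j$ of $\Gamma$ and $0$ beyond distance $j+1$. With $\pr(x)$ a nearest point of $\Gamma$, set
\begin{equation}\label{eq:v}
v(x)=W(1-\zeta_1(x))+\zeta_3(x)\,u(\pr(x))+\tfrac\Lambda2(|x|-R)_+^2 .
\end{equation}
Where $\zeta_3\ne0$, the nearest point is ambiguous only near corners, and $u$ is constant there. The sum of the first two terms is constant outside a ball of radius $R\asymp\ell L^{1/p}$. Its gradient is bounded and $\Lambda$-Lipschitz, for a constant $\Lambda$ independent of $L$ and the orientations. Hence $\nabla v$ is $\Lambda$-Lipschitz and
\begin{equation}\label{eq:vdiss}
x\cdot\nabla v(x)\ge\tfrac\Lambda2|x|^2-CR^2 .
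\end{equation}
The \emph{wall} is the set $\{\dist(x,\Gamma)\ge2\}$, on which $v\ge W$.

Near door $(l,i)$, let $y$ be the coordinate along the edge, measured from vertex $i-1$, and let $\xi$ be the transverse coordinate. For $4\le y\le\ell+10$ and $|\xi|\le3$,
\[
v=u(y)+W\chi(|\xi|-1),\qquad \zeta_2=\zeta(\xi):=1-\chi(|\xi|-2).
\]

\paragraph{Error.}
Let $\varsigma(y)$ rise linearly from $0$ to $1$ on $[4,5]$, equal $1$ on $[5,7]$, fall linearly to $0$ on $[7,7+\ell]$, and vanish elsewhere. On each door of track $1$, with height $s$ and unit direction $\mathbf e$, put
\begin{equation}\label{eq:G}
G=\varsigma(y)\,\zeta(\xi)\,e^{(u(y)-s)/\tau_K}\,\mathbf e\mathbf e^\top .
\end{equation}
Put $G=0$ elsewhere. Then $G$ is Lipschitz and $0\preceq G\preceq I$. We take $E_K=\delta G$ and $E_k=0$ for $k<K$.

\paragraph{The mechanism, informally.}
Think of swaps as exchanging temperatures between particles, with one particle on each track. The error heats one side of each door of track $1$. This is Landauer's blowtorch \cite{landauer}, repeated as in B\"uttiker's ratchet \cite{buttiker}. It shifts the law of particle $1$ by about $\delta L$.

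The size of this shift depends on how often particle $1$ is the hottest. That depends on whether the much slower particle $2$ sits at a high or a low vertex. Conversely, the position of particle $1$ affects the rate at which particle $2$ crosses a door, and it affects the two door heights differently. Track $2$ thus becomes a temperature ratchet (see \cite{reimann}) driven by track $1$. It gains a bias of about $\delta L$ per period, or $\delta L^2$ in total. Each further track contributes another factor $L$.

\section{Bias Analysis}\label{sec:results}
We use the assumptions of \cite{raginsky,deng,li}.
\begin{enumerate}
\item Dissipativity: $\langle\theta,\nabla U(\theta)\rangle\ge\alpha|\theta|^2-\beta$, with $\alpha>0$ and $\beta\ge0$.
\item Smoothness: $\nabla U$ is $M$-Lipschitz.
\end{enumerate}
Swaps preserve $|z|^2$, so this is a Lyapunov function and \eqref{eq:gen} has an invariant law. Let $\mu$ be any invariant law, and let $\mu^{(1)}$ be its cold marginal. Recall that $B=1+\beta/\tau$.

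\begin{theorem}\label{thm:lower}
Let $p,K\ge2$. There are $r_0>1$ and $C_*$, depending only on $p$ and $K$, with the following property. Let $a>0$ and $\alpha\le M/2$. Let $B\ge B_0$, and let $\tau_k=\tau r^{k-K}$ with $1+1/\log B\le r\le r_0$. Put
\[
\cS=B^{Kp/2-C_*(r-1)}(\log B)^{-5Kp/2}.
\]
There are an energy $U$ satisfying Assumptions 1 and 2 and a Lipschitz field $0\preceq G\preceq I$ such that, if $E_K=\delta G$, $E_k=0$ for $k<K$, and $0<\delta\le c\,\cS B^{-Kp}$, then
\[
\|\mu^{(1)}-\pi_{\tau_1}\|_{\TV}\ge c\,\delta\,\cS,\qquad
W_2(\mu^{(1)},\pi_{\tau_1})\ge c\sqrt{\tau/M}\;\delta\,\cS .
\]
The constants $c>0$ and $B_0$ depend only on $p$, $K$ and $a/M$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $p\ge2$ and $K\ge1$. Under Assumptions 1 and 2, for all errors $E_k$ as in Section~\ref{sec:prelim},
\[
\|\mu-\Pi\|_{\TV}\le C\,\delta\,B^{Kp/2}.
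\]
The constant depends only on $p$, $K$, and upper bounds for $M/\alpha$, $a/M$ and $\tau_K/\tau_1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The term $\operatorname{trace}(\varphi\varphi^\top)^{1/2}$ in \cite[Theorem 4.1]{li} diverges as $\eta\to0$ with $E$ fixed. Theorem~\ref{thm:upper} gives a stationary bound in this regime that is polynomial in $1/\tau$, and Theorem~\ref{thm:lower} shows that its exponent cannot be lowered. The example does not need $r\to1$ to exceed the single-chain exponent $p/2$. Every fixed ratio close enough to $1$ suffices.

\begin{corollary}
In Theorem~\ref{thm:lower}, take $K=2$, $r=1+1/\log B$ and the largest allowed $\delta$, so that $\delta\asymp B^{-p}(\log B)^{-5p}$. With swaps switched off, the cold chain is exact and the hot chain has total variation bias $O(B^{-p/2})$. With swaps on, the cold chain has bias at least $c(\log B)^{-10p}$. The same lower bound holds for the lower limit, as $\eta\to0$, of the stationary bias of f-reSGLD with exact energies, exact cold gradients, and hot noise given by
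\[
\widehat s\,\widehat s^\top=(\tau/\eta)I,\qquad \varphi\varphi^\top=(2\tau\delta/\eta)G .
\]
\end{corollary}
\begin{proof}
The first two claims are Theorem~\ref{thm:upper} with $K=1$ and Theorem~\ref{thm:lower}. For small $\eta$, the kernel $P_\eta$ of the algorithm satisfies $P_\eta|z|^2\le(1-c\eta)|z|^2+C\eta$, with constants independent of $\eta$. Its invariant laws are therefore tight. For $f\in C_c^\infty$ we have $(P_\eta f-f)/\eta\to\cL_Ef$ uniformly. So every limit point annihilates all such $\cL_Ef$, and is invariant by Echeverr\'ia's theorem \cite[Theorem 4.9.17]{ek}. Finally, total variation is lower semicontinuous under weak convergence.
\end{proof}

\section{Conclusion}\label{sec:concl}
Accuracy of each tempered chain on its own does not certify a replica exchange sampler, even when the swaps are exact. Under smoothness and dissipativity alone, the worst-case amplification of a temperature error is $B^{Kp/2}$ up to logarithms.

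Our results hold for fixed $p$ and $K$, and give no rate in the step size. The example also needs closely spaced temperatures. We have not determined the worst-case exponent for widely spaced ones, such as the ratio $10$ used in \cite{li}. There Theorem~\ref{thm:upper} still applies, but it may not be sharp.

\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Rescale so that $M=\tau=1$. This replaces $(\alpha,\beta,a)$ by $(\alpha/M,\beta/\tau,a/M)$. Put
\[
d=Kp,\quad q=d+1,\quad N=B^{d/2},\quad \rho=e^{-\Phi},\quad \lambda(z)=1+\Bigl(\sum_k|\nabla U(\theta_k)|^2\Bigr)^{1/2}.
\]
Write $\cL_E=\cL+\bE:\nabla^2$, and let $\bbB_R$ be the centered ball of radius $R$. The function $\lambda$ is $1$-Lipschitz and invariant under permutations of the replicas. Also $\nabla\Phi$ is $C$-Lipschitz and $\lambda-1\le|\nabla\Phi|\le C\lambda$. The minimizers of $U$ have norm at most $C\sqrt B$, so the two assumptions give
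\begin{equation}\label{eq:growth}
\lambda\le C(\sqrt B+|z|),\qquad \lambda\ge c|z|\ \text{ if }|z|\ge C\sqrt B,\qquad e^{-C(B+|z|^2)}\le\rho\le e^{CB-c|z|^2}.
\end{equation}

Dissipativity implies a Poincar\'e inequality for $\Pi$ \cite{bbcg}; its constant will play no role. So each $g\in L^2(\Pi)$ has a \emph{Poisson solution} $H\in H^1(\Pi)$, unique up to constants, with
\begin{equation}\label{eq:poisson}
\cE(H,f)=\int(g-\Pi g)f\,d\Pi\qquad\text{for all }f\in H^1(\Pi).
\end{equation}
If $g\in L^q_{\rm loc}$, elliptic regularity gives $H\in W^{2,q}_{\rm loc}\subset C^1$. We normalize by $H(0)=0$.

\begin{proposition}\label{prop}
Let $|g|\le1$, with Poisson solution $H$. Then $\int|\nabla^2H|\,d\Pi\le CN$, and
\begin{equation}\label{eq:point}
\rho(z)|\nabla H(z)|+a\min\{\rho(z),\rho(z^k)\}\,|H(z^k)-H(z)|\le C\lambda(z)^{d+2}.
\end{equation}
If $\delta N\le c$, then
\begin{equation}\label{eq:expand}
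\Bigl|\mu g-\Pi g-\int(\cL_E-\cL)H\,d\Pi\Bigr|\le C(\delta+\delta^2N^2).
\end{equation}
\end{proposition}

This proves Theorem~\ref{thm:upper}, which is trivial when $\delta N>c$. We use the truncation method for $L^1$ data \cite{bg}. Taking $f=T_{s,t}:=\min\{(H-s)_+,t-s\}$ in \eqref{eq:poisson} gives
\begin{equation}\label{eq:level}
\tau_1\int_{\{s<H<t\}}|\nabla H|^2\,d\Pi\le\cE(H,T_{s,t})\le2(t-s)\|g\|_{L^1(\Pi)},
\end{equation}
because every integrand in $\cE(H,T_{s,t})$ is nonnegative.

\begin{lemma}\label{lem:L1}
Let $\|g\|_{L^1(\Pi)}\le C$. Let $Q=Q(z_0)$ be the ball about $z_0$ of radius $\epsilon_0\lambda(z_0)$, for a small constant $\epsilon_0$. There is a number $\bar H$ with $\int_Q|H-\bar H|\,d\Pi\le C$.
\end{lemma}
\begin{proof}
Write $\lambda_0=\lambda(z_0)$. Suppose first that $\lambda_0\ge2$, so that $\gamma=|\nabla\Phi(z_0)|\asymp\lambda_0$. Use as coordinates $t=(\Phi-\Phi(z_0))/\gamma$ and the component $\xi$ of $z-z_0$ orthogonal to $\nabla\Phi(z_0)$. Within distance $c\lambda_0$ of $z_0$, the differential of this map is within $1/2$ of an isometry. We thus have uniformly bi-Lipschitz coordinates on a cylinder $Z=\{-2\varrho<t<\varrho,\ |\xi|<\varrho\}$ with $\varrho\asymp\lambda_0$. For small $\epsilon_0$ we have $Q\subset Z'=Z\cap\{t>-\varrho\}$. On $Z$, the measure $\Pi$ is comparable to $d\nu=\rho(z_0)e^{-\gamma t}dt\,d\xi$.

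Let $\bar H$ be a $\nu$-median of $H$, and let $f=\min\{(H-\bar H)_\pm,s\}$. By \eqref{eq:level}, $\int|\nabla f|^2d\nu\le Cs$. The product measure $\nu$ has Poincar\'e constant $O(\varrho^2)$, and $f$ vanishes on half of it. So $\int f^2d\nu\le C\varrho^2s$. If $F=0$ at $t=-2\varrho$, integration by parts gives Hardy's inequality $\gamma^2\int F^2d\nu\le4\int(\partial_tF)^2d\nu$. Apply it to $F=f\min\{1,2+t/\varrho\}$ to get
\begin{equation}\label{eq:weak}
\nu\bigl(Z'\cap\{|H-\bar H|>s\}\bigr)\le C/(\lambda_0^2s).
\end{equation}
The density of $\nu$ varies by a factor of at most $e^{C\lambda_0^2}$. With $m=\nu(Z)$, the Sobolev--Poincar\'e inequality with exponent $2+2/d$ therefore gives
\begin{equation}\label{eq:tail}
\nu(|H-\bar H|>s)\le m\bigl(e^{C\lambda_0^2}/(sm)\bigr)^{1+1/d}.
\end{equation}
If $\lambda_0<2$, both bounds hold with $Z=Z'=Q$ and $d\nu=\rho(z_0)dz$, without Hardy's inequality.

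Now integrate in $s$. Use the trivial bound $m$ up to $1/m$, then \eqref{eq:weak} up to $e^{C'\lambda_0^2}/m$, and then \eqref{eq:tail}. For large $C'$, each range contributes $O(1)$.
\end{proof}

Let $O_z$ be the ball about $z$ of radius $\epsilon_0/(8\lambda(z))$. On $4O_z$, both $\lambda$ and $\rho$ vary by bounded factors. Define
\[
[g]_z=\bigl(\avg_{O_z}|g|^q\bigr)^{1/q},\qquad \|g\|_*=\int[g]_z\,\rho(z)\,dz ,
\]
and let $[g]'_z$ be the same average over $2O_z$. Fubini's theorem gives $\|g\|_{L^1(\Pi)}\le C\|g\|_*$. Covering $2O_z$ by boundedly many small balls gives $[g]'_z\le C\avg_{z'\in3O_z}[g]_{z'}$. Hence $\int[g]'_z\rho\le C\|g\|_*$ and $\rho(z)[g]'_z\le C\lambda(z)^d\|g\|_*$.

\begin{lemma}\label{lem:hess}
Let $g\in L^2(\Pi)$ with $\|g\|_*\le1$. Then \eqref{eq:point} holds, and $\|1_{\bbB_R}\nabla^2H\|_*\le C(N+R^2)$ for $R\ge\sqrt B$.
\end{lemma}
\begin{proof}
Fix $z_0$ and $Q=Q(z_0)$. For a permutation $\sigma$ of the replicas, let $\bar H_\sigma$ be the constant of Lemma~\ref{lem:L1} for the permuted ball $Q^\sigma$. Suppose that $\sigma$ and $\sigma'$ differ by one swap. Put $\Delta=|\bar H_\sigma-\bar H_{\sigma'}|$, $\underline\rho(z)=\min\{\rho(z^\sigma),\rho(z^{\sigma'})\}$ and $m=\int_Q\underline\rho$.

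We claim that $a\Delta m\le C$. We may assume that $\Delta m$ exceeds a large constant. By Markov's inequality, $H(z^\sigma)$ and $H(z^{\sigma'})$ are then both within $\Delta/3$ of their constants on a set of $\underline\rho$-measure at least $m/2$. Apply \eqref{eq:level} with $(s,t)$ the middle third of the interval between the constants. Its swap term gives $am\Delta^2\le C\Delta$, as claimed. So the sum $S(z)$ of $a\Delta\underline\rho(z)$ over all such pairs satisfies $\int_QS\le C$.

For $z\in\frac12Q$, consider on $2O_z$ the functions $f_\sigma(x)=\rho(z^\sigma)(H(x^\sigma)-\bar H_\sigma)$. Each solves a uniformly elliptic equation with constant leading coefficients and drift $O(\lambda(z))$. Its right side is bounded by
\[
C\sum_{\sigma'}|f_{\sigma'}|+CS(z)+\rho(z^\sigma)|g(x^\sigma)-\Pi g| .
\]
Rescale to the unit ball and apply the interior $W^{2,q}$ estimate \cite[Theorem 9.11]{gt}. Sum over $\sigma$, and replace the $L^q$ norms of the $f_\sigma$ by $L^1$ norms through the usual interpolation and absorption. With Sobolev embedding, this gives
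\[
\lambda^2|f_\sigma(z)|+\lambda|\nabla f_\sigma(z)|+[\nabla^2f_\sigma]_z
\le CS(z)+C\sum_{\sigma'}\Bigl(\lambda^2\avg_{2O_z}|f_{\sigma'}|+\rho(z^{\sigma'})[g-\Pi g]'_{z^{\sigma'}}\Bigr).
\]
At $z=z_0$ the right side is at most $C\lambda(z_0)^{d+2}$, which proves \eqref{eq:point}. Its integral over $\frac12Q$ is at most $C\lambda(z_0)^2$. Each $z$ lies in $\frac12Q(z_0)$ for all $z_0$ within distance $c\lambda(z)$. Integrating over $z_0$ and using \eqref{eq:growth}, we get
\[
\|1_{\bbB_R}\nabla^2H\|_*\le C\int_{\bbB_{CR}}\lambda(z_0)^{2-d}\,dz_0\le C(N+R^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Lemma~\ref{lem:hess} gives \eqref{eq:point}. Let $\delta N\le c$ and $R^2=C'(B+\log(1/\delta))$, with $C'$ large. Let $\mathcal T$ map a function to $1_{\bbB_R}\bE:\nabla^2$ of its Poisson solution. By Lemma~\ref{lem:hess}, its norm for $\|\cdot\|_*$ is at most $\vartheta=C\delta(N+R^2)\le1/2$. On functions supported in $\bbB_R$, this norm is equivalent to the $L^q$ norm. So $F=\sum_{j\ge0}\mathcal T^jg$ converges, $\|F\|_*\le2$, and the Poisson solution $\widetilde H$ of $F$ satisfies
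\[
-\widetilde\cL\widetilde H=g-\Pi F,\qquad \widetilde\cL=\cL+1_{\bbB_R}\bE:\nabla^2 .
\]

We first show that
\begin{equation}\label{eq:far}
|\widetilde H(z)|\le e^{CB}+C|z|^2,
\end{equation}
with $C$ independent of $C'$. Choose $R_0=C\sqrt B$ so that $\widetilde\cL|z|^2\le-1$ and $\widetilde\cL|z|^4\le0$ outside $\bbB_{R_0}$. Inside this ball, \eqref{eq:far} follows from Lemma~\ref{lem:hess} and \eqref{eq:growth}. For large $\kappa$, the function $f=\pm\widetilde H-\kappa(1+|z|^2)$ is negative on $\bbB_R$ and satisfies $\cL f\ge0$ outside it. Then $\cE(f_+,f_+)\le\cE(f,f_+)\le0$, so $f_+=0$. Thus $\widetilde H$ grows at most quadratically.

Consequently $\pm\widetilde H-e^{CB}-C|z|^2-\epsilon|z|^4$ tends to $-\infty$. It is nonpositive on $\bbB_{R_0}$, and its image under $\widetilde\cL$ is at least $1$ outside. By the maximum principle for $W^{2,q}$ functions \cite{bony}, it has no positive maximum, since the swap terms are nonpositive at a global maximum. Letting $\epsilon\to0$ proves \eqref{eq:far}.

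The case $\bE=0$ gives \eqref{eq:far} for $H$. The interior estimate then gives $[\nabla^2H]_z\le C\lambda^2(e^{CB}+|z|^2)$. By \eqref{eq:growth}, the integral of $|\nabla^2H|\rho$ outside a ball of radius $C\sqrt B$ is $O(1)$. With Lemma~\ref{lem:hess}, this proves $\int|\nabla^2H|\,d\Pi\le CN$. It also gives
\[
\Pi F=\Pi g+\int\bE:\nabla^2H\,d\Pi+O(\delta+\vartheta^2),\qquad \vartheta^2\le C(\delta+\delta^2N^2).
\]

It remains to compare $\mu g$ with $\Pi F$. Start the process from $\mu$, and let $T$ be its exit time from $\bbB_R$. For small $c$, the function $Y=e^{c|z|^2}$ satisfies $\cL_EY\le-Y+e^{CB}$. Hence $\mu Y\le e^{CB}$ and $P(T\le t)\le(1+t)e^{CB-cR^2}$. It\^o's formula for $W^{2,q}$ functions \cite[Section 2.10]{krylov}, applied to $\widetilde H$ up to time $t\wedge T$, gives
\[
|\mu g-\Pi F|\le2(e^{CB}+CR^2)/t+C\,P(T\le t).
\]
For $t=e^{cR^2/2}$ and large $C'$, this is at most $\delta$.
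\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
By \eqref{eq:expand}, it is enough to find an observable with a large first-order response. We compute the response by following the current $\rho\nabla H$ from track $K$ down to track $1$.

\subsection{Scaling and preliminary bounds}
We choose $A$ first, then $W$ and $C_1$, then $r_0$, and finally take $B$ large. We require $r_0^K\le2$, and that each of the finitely many powers of $\Theta$ below is at most $L^{1/(2p)}$. In particular $\ell\le L$. The symbol $C_0$ denotes exponents that depend only on $p$, $K$ and $A$.

Let $L$ be the largest integer with $C_2h\ell^2L^{2/p}\le\beta/\tau$, for a large constant $C_2$. Set
\[
U(\theta)=\tau h\,v(\theta/\varrho),\qquad \varrho^2=\tau h\Lambda/M,
\]
and rescale the argument of $G$ in the same way. By \eqref{eq:vdiss}, $U$ satisfies both assumptions with $\alpha=M/2$. In the variable $x=\theta/\varrho$, after a constant time change, the dynamics is that of Section~\ref{sec:example} with swap intensity $a\Lambda/M$. We work in these units. For large $B$ we have $\frac12\log B\le h\le\frac p2\log B$. So $\Theta\ge e^{1/2}$, and constants can be absorbed into powers of $\Theta$.

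Let $w=\exp(-\sum_kv(x_k)/\tau_k)$ be the unnormalized density of $\Pi$. Put $b_k=Le^{-1/\tau_k}$. Then $b_K=1$, $b_{K-1}=\Theta^{-1}$, and $\Theta^{-2K}\le b_k\le\Theta^{-2}$ for $k<K-1$.

\paragraph{Cells.}
Consider the function on $\Gamma$ that equals $1$ within arc distance $7$ of vertex $i$ of track $l$, falls linearly to $0$ across the adjacent plateaus, and vanishes elsewhere. Compose it with $\pr$ and multiply by $\zeta_2$ to obtain $\phi^l_i$. Put $\phi^l_{\ge i}=\sum_{i'\ge i}\phi^l_{i'}$, so that $\sum_l\phi^l_{\ge0}=\zeta_2$. The support of $\phi^l_i$ is a \emph{cell}. On the segment from a point of a cell to its vertex, $v$ does not increase, because the arc distance and the distances to the adjacent edges all shrink.

For a regular vertex of height $u_0$,
\[
\int\phi^l_i\,e^{-v/\tau_k}=L^{-u_0}b_k^{u_0}\bigl(\omega_k+O(1/L)\bigr).
\]
Here $\omega_k$ is the contribution of arc distances up to $6$, which is the same for all regular vertices. Endpoints have a common constant $\omega^0_k$ instead, and corners have bounded constants. As $L\to\infty$, $\omega_k$ and $\omega_k^0$ tend to the volumes of the flat bottoms, which are positive and depend only on $p$. Put $m_k=\omega^0_k+\omega_kb_k$ and $f_i=1-i/(2L)$. Summing over cells, for $i\ge1$,
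\begin{equation}\label{eq:mass}
\int\phi^l_{\ge0}\,e^{-v/\tau_k}=m_k+O(L^{-1/p}),\qquad
\int\phi^l_{\ge i}\,e^{-v/\tau_k}=f_i\,\omega_kb_k+O(L^{-1/p}).
\end{equation}
Let $\mathcal W$ be the set of configurations with some particle in the wall. Then $\int_{\mathcal W}w\le L^{C_0-W}$, so $\int w\asymp1$.

\paragraph{The observable.}
Let $\psi$ be a smooth probability density supported in the unit ball, and let $\mathsf v_i$ be the vertices of track $K$. Take the following function of the cold replica:
\[
g(x)=b_1\psi(x-\mathsf v_0)-\sum_{j=1}^L\psi(x-\mathsf v_{2j}).
\]
It is bounded and Lipschitz uniformly in $L$, and $\Pi g=0$. Let $H$ be its Poisson solution.

Move $\psi$ along track $K$ from $\mathsf v_0$ to $\mathsf v_{2j}$, and average over $j$. This gives $|\int gHw|\le L^{C_0}\int|\nabla H|w$. With \eqref{eq:poisson} for $f=H$ and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:wall}
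\int|\nabla H|^2w\le L^{C_0},\qquad \int_{\mathcal W}|\nabla H|\,w\le L^{C_0-W/2}.
\end{equation}
We take $W$ much larger than all the exponents $C_0$.

When all particles are in cells, $|\nabla v|\le C$, so $\lambda\le C\sqrt h$ in the units of Appendix~\ref{app:upper}. Since $a>0$ is fixed, \eqref{eq:point} becomes
\begin{equation}\label{eq:point2}
w|\nabla H|+\min\{w(z),w(z^k)\}|H(z^k)-H(z)|\le h^C .
\end{equation}
Given such a configuration $z$ and $1\le l\le K+1$, form $z^\circ$ in three stages. First move each particle straight to the vertex of its cell. Next move the particles on tracks below $l$, one at a time, to vertex $0$ of their tracks. Finally permute the replicas in any way, by swaps. The first stage does not decrease $w$. During the second, $w\ge L^{-4s_{l-1}}w(z)$, where we set $s_0=0$. During the third, $w\ge w(z)/L$. The total length is at most $L^3$, so
\begin{equation}\label{eq:path}
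w(z)\,|H(z)-H(z^\circ)|\le L^{4s_{l-1}+5}.
\end{equation}

\subsection{Current through a door}
For now, consider configurations with one particle on each track, and let $x_l$ denote the particle on track $l$. For a permutation $\sigma$, write $H_\sigma$ and $w_\sigma$ for the values of $H$ and $w$ when $x_l$ has temperature $\tau_{\sigma(l)}$. Let $\Psi=(\Psi_\sigma)$ be a family of functions of the particles other than $x_l$. Define the \emph{current} and \emph{conductance} of door $(l,i)$ by
\[
J(l,i;\Psi)=\sum_\sigma\frac{\tau_{\sigma(l)}}{\ell}\int_{7<y<7+\ell}\zeta\,\Psi_\sigma\,\partial_yH_\sigma\,w_\sigma,\qquad
\mathsf c(\Psi)=\sum_\sigma\frac{\tau_{\sigma(l)}}{\ell}\int_{y=7}\zeta\,\Psi_\sigma\,w_\sigma .
\]
For vertices $\mathbf i=(i_{l+1},\dots,i_K)$, put
\[
\Psi^0=\prod_{j<l}\phi^j_{\ge0}(x_j)\prod_{j>l}\phi^j_{i_j}(x_j),\qquad J_l(i;\mathbf i)=J(l,i;\Psi^0).
\]

\begin{lemma}\label{lem:door}
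If $0\le\Psi_\sigma\le\Psi^0$ for all $\sigma$, then uniformly
\[
J(l,i;\Psi)=\frac{\mathsf c(\Psi)}{\mathsf c(\Psi^0)}\,J_l(i;\mathbf i)+O(h/\ell).
\]
\end{lemma}
\begin{proof}
Let $\Sigma$ be the support of $\zeta\Psi^0$ in the variables other than $y$. Let $\nu$ be the measure on $\Sigma$ with density $w_\sigma|_{y=7}$, so $\nu(\Sigma)\le C$. Let $H^-$ be the value of $H_{\rm id}$ when $x_j$ is at vertex $0$ for $j<l$, $x_l$ is at vertex $i-1$, and $x_j$ is at vertex $i_j$ for $j>l$. Let $F$ and $F'$ be the values of $|H_\sigma-H^-|$ at $y=7$ and $y=5$.

The volume of $\Sigma$ is at most $L^{3K}$, and $w_\sigma|_{y=7}\le L^{t_l-s_l}w_\sigma|_{y=5}$. So \eqref{eq:path} gives, for large $A$,
\[
\int F'\,d\nu\le L^{3K+5+4s_{l-1}+t_l-s_l}\le1 .
\]
If $2F'\le s<F$, then $|H_\sigma-H^-|$ crosses the band $(s/2,s)$ as $y$ goes from $5$ to $7$. On that segment $w_\sigma\ge w_\sigma|_{y=7}$. The integral of $|\partial_yH_\sigma|^2w_\sigma$ over the crossing is thus at least $(s^2/8)\,w_\sigma|_{y=7}$. By \eqref{eq:level}, whose form is unchanged by scaling, $\nu(2F'\le s<F)\le Ch/s$. Also $F\le L^C$, by \eqref{eq:path} and because $v$ is bounded on cells. Integrating in $s$ gives
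\[
\int F\,d\nu\le2\int F'\,d\nu+\nu(\Sigma)+Ch\log L^C\le Ch^2 .
\]
The same bound holds at $y=7+\ell$ with a constant $H^+$. On the plateau $w_\sigma$ does not depend on $y$, so we can integrate $\partial_yH_\sigma$ exactly. Since $\tau_k\le1/h$,
\[
J(l,i;\Psi)=(H^+-H^-)\,\mathsf c(\Psi)+O(h/\ell).
\]
Comparing this with the case $\Psi=\Psi^0$ proves the lemma.
\end{proof}

The conductances factor over particles. Put $\nu_k=h\tau_k\int\zeta(\xi)e^{-W\chi(|\xi|-1)/\tau_k}d\xi$. For large $L$, this lies between positive constants that depend only on $p$. Given a door height $s$ and vertex heights $\mathbf u=(u_{l+1},\dots,u_K)$, draw $\sigma$ with probability proportional to
\begin{equation}\label{eq:law}
\prod_{j<l}m_{\sigma(j)}\cdot\nu_{\sigma(l)}b_{\sigma(l)}^{\,s}\cdot\prod_{j>l}\omega_{\sigma(j)}b_{\sigma(j)}^{\,u_j}.
\end{equation}
With $X_k=m_k/(\omega_kb_k)\ge1$, define $q_1(s,\mathbf u)=P(\sigma(1)=K)$ and, for $l\ge2$,
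\[
q_l(s,\mathbf u)=\mathbb E\bigl[1/X_{\sigma(l-1)}\bigr],\qquad d_l(\mathbf u)=q_l(s_l,\mathbf u)-q_l(2s_l,\mathbf u).
\]
Let all vertices in $\mathbf i$ be regular, with heights $\mathbf u$. By \eqref{eq:mass}, up to an error $O(L^{-1/p})$, the ratio $\mathsf c(\Psi)/\mathsf c(\Psi^0)$ equals
\begin{enumerate}
\item[(a)] $f_{i'}\,q_l(s,\mathbf u)$, if $\Psi$ is $\Psi^0$ with $\phi^{l-1}_{\ge0}$ replaced by $\phi^{l-1}_{\ge i'}$, where $i'\ge1$;
\item[(b)] $0$, if $\Psi\le\Psi^0$ is a product with a factor $\phi^j_{i'}$, where $j<l$ and $i'\ge1$;
\item[(c)] $q_1(s,\mathbf u)$, if $l=1$ and $\Psi_\sigma=1_{\{\sigma(1)=K\}}\Psi^0$.
\end{enumerate}

\subsection{The cascade}
Put $\varepsilon=h/\ell+L^{-1/p}$ and $J_*=b_1(K-1)!\prod_{k\ge2}m_k$. Then $\Theta^{-C_0}\le J_*\le C$.

\begin{lemma}\label{lem:cascade}
All currents $J_l(i;\mathbf i)$ are $O(1)$. If the vertices in $\mathbf i$ are regular, with heights $u_j$, then
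\[
J_l(i;\mathbf i)=-J_*f_i\prod_{j>l}\Bigl[(-1)^{i_j}o_j\,f_{i_j}\,d_j(u_{j+1},\dots,u_K)\Bigr]+O(\varepsilon).
\]
\end{lemma}
\begin{proof}
Sum $\phi^l_{\ge i}(x_l)\Psi^0$ over all assignments of replicas to tracks, and use the result as the test function in \eqref{eq:poisson}. It is symmetric, so the swap terms vanish. Derivatives of $\zeta_2$ are supported in the wall and contribute $O(1/L)$ by \eqref{eq:wall}. What remains is Kirchhoff's law:
\[
J_l(i;\mathbf i)+\sum_{j>l}\bigl[J(j,i_j;\Psi^j)-J(j,i_j+1;\Psi^j)\bigr]=I+O(1/L).
\]
Here $\Psi^j$ is $\phi^l_{\ge i}\Psi^0$ without its $j$th factor, nonexistent doors are omitted, and $I$ is the integral of $gw$ against the test function. Since $I=O(1)$, Lemma~\ref{lem:door} and downward induction on $l$ give the first claim.

Only assignments with $\sigma(K)=1$ contribute to $I$. For $l=K$, \eqref{eq:mass} gives $I=-J_*f_i+O(\varepsilon)$, which is the stated formula. Now let $l<K$, with $\mathbf i$ regular. Then $I=O(1/L)$. The terms with $j>l+1$ are $O(\varepsilon)$, by Lemma~\ref{lem:door} and (b). For $j=l+1$, the induction hypothesis shows that the total currents through the two doors agree up to $O(\varepsilon)$. By (a), that term equals
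\[
-(-1)^{i_{l+1}}o_{l+1}\,d_{l+1}(u_{l+2},\dots,u_K)\,f_i\,J_{l+1}(i_{l+1};i_{l+2},\dots,i_K)+O(\varepsilon).
\]
This completes the induction.
\end{proof}

Let $\cR_0$ be the total current through the doors of track $1$ carried by the hottest replica. That is, $\cR_0$ is the sum of $J(1,i;1_{\{\sigma(1)=K\}}\Psi^0)$ over all $i$ and $\mathbf i$. Tuples with an irregular vertex contribute $O(L^{K-1/p})$. The $f_i$ of either parity sum to $L/2+O(1)$. So Lemmas~\ref{lem:door} and~\ref{lem:cascade}, with (c), give
\begin{equation}\label{eq:R0}
\cR_0=-J_*\,\Omega\,(L/2)^K\prod_jo_j+O(\varepsilon L^K),
\end{equation}
where
\[
\Omega=\sum_{\mathbf u\in\prod_{j=2}^K\{1,t_j\}}(-1)^{\#\{j:\,u_j=t_j\}}\bigl[q_1(s_1,\mathbf u)+q_1(2s_1,\mathbf u)\bigr]\prod_{j=2}^Kd_j(u_{j+1},\dots,u_K).
\]

\begin{lemma}\label{lem:omega}
If $A$ is large enough, then $\Omega\ge\Theta^{-C_0}$.
\end{lemma}
\begin{proof}
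In this proof $c$ and $C$ depend only on $p$ and $K$. Write $\mathbf 1=(1,\dots,1)$. We first show that $d_l(\mathbf 1)\ge\Theta^{-2s_l}$ for $l\ge2$.

Let $\mathsf e_n$ be the elementary symmetric polynomials, with $\mathsf e_0=1$ and $\mathsf e_{-1}=0$. Let $X^{(k)}$ be the list $X$ without $X_k$. For $\mathbf u=\mathbf 1$, dividing \eqref{eq:law} by $\prod_k\omega_kb_k$ shows that
\begin{gather*}
P(\sigma(l)=k)\propto\frac{\nu_k}{\omega_k}\,b_k^{s-1}\,\mathsf e_{l-1}(X^{(k)}),\\
\bar q_k:=\mathbb E\bigl[1/X_{\sigma(l-1)}\mid\sigma(l)=k\bigr]=\frac{K-l+1}{l-1}\,\frac{\mathsf e_{l-2}(X^{(k)})}{\mathsf e_{l-1}(X^{(k)})}.
\end{gather*}
With $Y=(X_1,\dots,X_{K-2})$, it follows that
\[
\bar q_{K-1}-\bar q_K=\frac{K-l+1}{l-1}\cdot
\frac{(X_{K-1}-X_K)\,\bigl(\mathsf e_{l-2}^2-\mathsf e_{l-3}\mathsf e_{l-1}\bigr)(Y)}{\mathsf e_{l-1}(X^{(K-1)})\,\mathsf e_{l-1}(X^{(K)})}.
\]
Newton's inequalities give $\mathsf e_{l-2}^2-\mathsf e_{l-3}\mathsf e_{l-1}\ge c\,\mathsf e_{l-2}^2\ge c$ at $Y$. Since $X_k=1+\omega_k^0/(\omega_kb_k)$ and $\Theta\ge e^{1/2}$, we have $X_{K-1}-X_K\ge c$ and $X_k\le\Theta^C$. Hence $\bar q_{K-1}-\bar q_K\ge\Theta^{-C}$.

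The probability of $\sigma(l)=K-1$ lies between $\Theta^{-s-C}$ and $\Theta^{-s+C}$. That of $\sigma(l)<K-1$ is at most $\Theta^{-2s+C}$. For $s\ge A$, therefore,
\[
q_l(s,\mathbf 1)-\bar q_K\ge\Theta^{-s-C},\qquad |q_l(2s,\mathbf 1)-\bar q_K|\le\Theta^{-2s+C}.
\]
This proves the bound on $d_l(\mathbf 1)$. The formula for $P(\sigma(l)=k)$ also gives $q_1(s,\mathbf 1)\ge1/2$ for $s\ge A$. So the term $\mathbf u=\mathbf 1$ of $\Omega$ is at least $\prod_{l\ge2}\Theta^{-2s_l}$.

For any other $\mathbf u$, let $j$ be the largest index with $u_j=t_j$. Let $s\le2s_1$. If $\sigma(1)=K$, exchanging $\sigma(1)$ and $\sigma(j)$ multiplies the weight \eqref{eq:law} for $l=1$ by at least $c\,\Theta^{t_j-s}$. Hence $q_1(s,\mathbf u)\le C\Theta^{2s_1-t_j}$. The factors $d_l$ with $l\ge j$ are the same as for $\mathbf 1$, and the others have modulus at most $1$. So the modulus of this term, divided by the term $\mathbf 1$, is at most
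\[
C\,\Theta^{2(s_1+\dots+s_{j-1})-t_j}\le C\,\Theta^{-A}\le2^{-K}.
\]
Thus $\Omega$ is at least half of the term $\mathbf 1$.
\end{proof}

Choose $C_1$ so that $J_*\Omega\,2^{-K}\ge\Theta^{-C_1}$. Then $\varepsilon=o(\Theta^{-C_1})$. By \eqref{eq:R0}, for every choice of orientations,
\begin{equation}\label{eq:signed}
-\cR_0\prod_jo_j\ge\tfrac12\Theta^{-C_1}L^K .
\end{equation}

\subsection{The full response}
We return to indexing particles by replica. The first-order term in \eqref{eq:expand} is $\delta\cR/\int w$, where
\[
\cR=\tau_K\int G(x_K):\nabla_K^2H\;w .
\]
On each door of track $1$, \eqref{eq:G} gives $Gw=\varsigma(y)\zeta(\xi)\,w|_{y=7}\,\mathbf e\mathbf e^\top$. Integrate by parts in $y$. On $4<y<5$ we have $w|_{y=7}\le L^{t_1-s_1}w$, so these intervals contribute $o(1)$ in total, by \eqref{eq:wall} and \eqref{eq:point2}. The plateaus contribute
\[
\sum_{\text{doors of track }1}\frac{\tau_K}{\ell}\int_{7<y<7+\ell}\zeta\,\partial_yH\;w .
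\]
By \eqref{eq:wall}, inserting the factor $\prod_{k<K}\sum_l\phi^l_{\ge0}(x_k)$ changes this by $o(1)$. Expanding the product gives one term for each assignment of tracks to the replicas $k<K$. The terms with one particle on every track sum to $\cR_0$. In each other term, some track $l\ge2$ is empty.

\begin{lemma}\label{lem:empty}
A term in which track $l$ is empty changes by $o(1)$ when $o_l$ is reversed.
\end{lemma}
\begin{proof}
Let $\Xi$ be the product of the $K$ cutoffs $\phi^j_{\ge0}$ that define the term, summed over permutations of the replicas. It is bounded and symmetric, and its gradient is bounded and supported in $\mathcal W$. On its support, $w$, $g$ and the swap rates are the same for both orientations. Let $D$ be the difference of the two Poisson solutions. By \eqref{eq:path} with $K+1$ in place of $l$, we may add a constant to $D$ so that $\int\Xi|D|w\le L^{C_0}$.

Let $T=L^{W/4}$, and let $D_T$ be $D$ clipped to $[-T,T]$. Test both Poisson equations with $\Xi D_T$, using the weight $w$, and subtract. The swap terms are nonnegative, so \eqref{eq:wall} gives
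\[
\int_{\{|D|<T\}}\Xi\,|\nabla D|^2w\le T\,L^{C_0-W/2}.
\]
Also $\int_{\{|D|\ge T\}}\Xi\,w\le L^{C_0}/T$ and $\int\Xi|\nabla D|^2w\le L^{C_0}$. The Cauchy--Schwarz inequality on each of the two sets gives $\int\Xi|\nabla D|w\le L^{C_0-W/8}=o(1)$. This bounds the change in the term.
\end{proof}

Average $-\cR\prod_jo_j$ over all choices of $(o_2,\dots,o_K)$. By Lemma~\ref{lem:empty}, the terms with an empty track cancel up to $o(1)$. So by \eqref{eq:signed}, some choice of orientations satisfies
\[
|\cR|\ge\tfrac14\Theta^{-C_1}L^K .
\]
The definition of $L$ gives $L^{2/p}\ge cB/(h^5\Theta^{2C_1})$ and $\Theta\le B^{p(r-1)/2}$. Hence $|\cR|\ge c\,\cS$, with $C_*=C_1(Kp+1)p/2$.

Decrease $r_0$ so that $C_*(r_0-1)\le1$. Then $\cS\to\infty$ with $B$. By \eqref{eq:expand},
\[
|\mu^{(1)}g-\pi_{\tau_1}g|\ge c\,\delta\,\cS-C\bigl(\delta+\delta^2B^{Kp}\bigr)\ge c'\delta\,\cS
\]
whenever $B\ge B_0$ and $\delta\le c''\cS B^{-Kp}$. Since $g$ is bounded, this proves the total variation bound. As a function of $\theta$, $g$ is Lipschitz with constant $C/\varrho\le C\sqrt{M/\tau}$. Since $W_2\ge W_1$, the Wasserstein bound follows. \qed

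\end{document}
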